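\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\title{The Order of the Massey Gap for Keys Made of Independent, Identically Distributed Subkeys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bound $G\ge 2^H/e+1/2$ on guessing entropy is asymptotically optimal among all distributions. We ask whether it stays optimal for $k$ independent, identically distributed subkeys leaking independently through the same channel. For fixed $k$, the constant $1/2$ is optimal if and only if $k\le3$: the best further term has order $2^{(1-4/k+2/k^2)H}$. We also bound the gap uniformly in $k$. Without side information, and with many more subkeys than effective values per subkey, the optimal multiplicative constant is $0.3930\ldots$ instead of $1/e$.
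\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} attacker who tries the values of a secret in the order of their probabilities $p_1\ge\dots\ge p_n$ needs $G(\mathbf p)=\sum_j jp_j$ trials on average. Massey~\cite{massey} bounded this guessing entropy by means of the Shannon entropy, showing that $G(\mathbf p)\ge2^{H(\mathbf p)-2}+1$ if $H(\mathbf p)\ge2$ bits. Rioul~\cite{rioul} obtained
\begin{equation}
G\ge\frac1e2^H+\frac12,\label{eq:rioul}
\end{equation}
which also holds with side information. T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu~\cite{tcrp} showed that the constants $2$, $1/e$ and $1/2$ are optimal as $H\to\infty$. Further refinements use the smallest probability~\cite{pc,tp,tcrp} or the alphabet size, for which B\'eguinot and Rioul~\cite{br} found the optimal curve.

The optimality proof in~\cite{tcrp} rests on geometric distributions. The application there, following~\cite{ches}, is to keys assembled from $2$ or $16$ subkeys, whose entropies add. Is~\eqref{eq:rioul} still optimal for such keys? Independence alone changes nothing, since the base-$n$ digits of a geometric variable truncated to $\{0,\dots,n^k-1\}$ are independent. These digits have very different laws, however, whereas the bytes of a key are usually processed alike.

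In this paper, we answer the question for identically distributed subkeys. Let $X$ be a subkey with finitely many values and $Y$ its leakage. The case of constant $Y$ is that of no side information. Let $(X_j,Y_j)$, $1\le j\le k$, be independent copies of $(X,Y)$, with $k\ge2$. Write $G$ for the average guessing entropy of the posterior of $(X_1,\dots,X_k)$ given $(Y_1,\dots,Y_k)$, and put
\begin{equation*}
H=kH(X|Y),\qquad N=2^{H(X|Y)}.
\end{equation*}
Thus $N$ is the effective number of values of one subkey. We define the relative gap $\delta$ by
\begin{equation*}
G=\frac{1+\delta}{e}\,2^H+\frac12 .
\end{equation*}
For fixed $k$, we prove that a term of order $2^{\kappa_kH}$, and none of larger order, can be added to~\eqref{eq:rioul}, where
\begin{equation*}
\kappa_k=1-\frac4k+\frac2{k^2}.
\end{equation*}
This exponent changes sign between three and four subkeys. We then prove $\delta\ge c\min\{k^3/N^4,1/N\}$ with an absolute constant $c>0$. Suitable channels attain this order when $N$ is large and $k\ge\log_2N$. Finally, without side information, we find the optimal multiplicative constant as $k/N\to0$ and as $k/N\to\infty$. The pair $(X,Y)$ may depend on $k$ throughout. For a fixed pair, the growth rate of $G$ in $k$ is given by Arikan's theorem~\cite{arikan}.

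Our starting point is an identity that turns $\delta$ into the mean square error of a counting problem of Erd\H{o}s--Fuchs type~\cite{ef}. For a set of nonnegative integers, Yan~\cite{yan} recently proved that the number of $k$-fold sums up to $x$ deviates from $cx$ by at least order $x^{(1-1/k)^2}$ in a weighted mean square, with constants depending on $k$ and $c>0$. Yan and Guo~\cite{yg} attained this order for $k\ge3$. This is the exponent behind $\kappa_k=2(1-1/k)^2-1$. The case distinction in our Lemma~\ref{lem:root} appears in scalar form in~\cite{yan}, and our examples use the random pairing of Yang and Zhao~\cite{yz}, as does~\cite{yg}. Here the summands are real, may repeat or be negative, and come from $k$ different random sets, and we need constants independent of $k$. We therefore give complete proofs.

\section{The Massey Gap as a Mean Square}
In this section we rewrite the gap exactly and deduce what a small gap implies for one subkey. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_k$ may depend on $k$. We write $\theta=1/k$, $s=\sigma+\ii\tau$ and $\|\xi\|^2=\E|\xi|^2$. Integrals without limits are over $\mathbb R$, and powers of $s$ are principal.

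Given $\lambda>0$ and finitely many weights $w_x>0$, call $t_x=-\ln(\lambda w_x)$ their \emph{levels}, and set
\begin{gather*}
\Lambda(t)=\frac{\#\{x:t_x\le t\}}{\lambda},\qquad \Delta(t)=\Lambda(t)-\max(t,0),\\
\mathcal D=\frac12\int\Delta(t)^2e^{-t}\,dt+\int_{-\infty}^0|t|\Lambda(t)e^{-t}\,dt .
\end{gather*}

\begin{lemma}\label{lem:id}
If $Z=\sum_xw_x$ and $\mathbf q=\mathbf w/Z$, then
\begin{equation*}
\mathcal D=Z\left[\frac{G(\mathbf q)-\frac12}{\lambda}+\ln\frac{\lambda}{2^{H(\mathbf q)}}\right]+Z\ln Z-Z+1 .
\end{equation*}
\end{lemma}
\begin{proof}
Sorting $\mathbf q$ shows that
\begin{equation}
\sum_{x,x'}\min(q_x,q_{x'})=2G(\mathbf q)-1 .\label{eq:min}
\end{equation}
Expand the square in $\mathcal D$. The term in $\Lambda^2$ equals $\frac1{2\lambda}\sum_{x,x'}\min(w_x,w_{x'})=Z(G(\mathbf q)-\frac12)/\lambda$. The term in $\max(t,0)^2$ equals $1$. The cross term and the second integral add up to
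\begin{align*}
-\int t\Lambda(t)e^{-t}dt&=-\sum_xw_x(1+t_x)\\
&=-Z+Z\ln\bigl(\lambda Z2^{-H(\mathbf q)}\bigr).\qedhere
\end{align*}
\end{proof}

Apply the lemma to the nonzero posterior probabilities of the full key, with $\lambda=2^H/e$. Averaging over the leakage gives
\begin{equation}
\delta=\E\,\mathcal D\ge0.\label{eq:gap}
\end{equation}

To use the product structure, put $R=\lambda^\theta=Ne^{-\theta}$. Define the levels of one subkey by $a_{x,y}=-\ln(R\,p(x|y))$ whenever $p(x|y)>0$. The random level $A=a_{X,Y}$ has mean $\theta$. Let
\begin{equation*}
F_y(s)=\frac1R\sum_xe^{-sa_{x,y}}=\E\bigl[e^{(1-s)A}\,\big|\,Y=y\bigr].
\end{equation*}
The level of a key is the sum of the levels of its subkeys. Hence, for $\sigma>0$,
\begin{equation}
\widehat\Delta(s):=\int\Delta(t)e^{-st}dt=\frac1s\biggl(\prod_{j=1}^kF_{Y_j}(s)-\frac1s\biggr).\label{eq:lap}
\end{equation}

\begin{lemma}\label{lem:basic}
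We have
\begin{align}
\int\|\widehat\Delta(s)\|^2d\tau&\le C\delta&&\text{for }\tfrac12\le\sigma\le1,\label{eq:L2}\\
\|\widehat\Delta(s)\|^2&\le C\delta&&\text{for }\tfrac58\le\sigma\le\tfrac{15}{16}.\label{eq:point}
\end{align}
If $\delta\le1$ and $\frac1{16}\le u\le\frac38$, then also
\begin{gather}
\bigl|k(\E e^{uA}-1)+\ln(1-u)\bigr|\le C(\sqrt\delta+1/k),\label{eq:mgf}\\
\Var F_Y(1-u)\le C\delta/k.\label{eq:var}
\end{gather}
\end{lemma}
\begin{proof}
Each key counted by $\Lambda(t)$ has posterior probability at least $e^{-t}/\lambda$, so $\Lambda(t)\le e^t$. For $\frac12\le\sigma\le1$, the function $\Delta^2e^{-2\sigma t}$ is therefore at most $|t|\Lambda e^{-t}$ when $t<-1$. It is at most $e\Delta^2e^{-t}$ when $t\ge-1$. By~\eqref{eq:gap},
\begin{equation*}
\E\int\Delta(t)^2e^{-2\sigma t}dt\le2e\delta .
\end{equation*}
Plancherel's theorem gives~\eqref{eq:L2}. The Cauchy--Schwarz inequality gives~\eqref{eq:point}, using this bound with $\sigma=\frac12$ for $t>0$ and with $\sigma=1$ for $t<0$.

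Let $\mu=\E e^{uA}$ and $v$ be the mean and variance of $F_Y(1-u)$. By Jensen's inequality $\mu\ge1$. By~\eqref{eq:lap}, \eqref{eq:point} and independence,
\begin{equation*}
\Bigl(\mu^k-\frac1{1-u}\Bigr)^2+(\mu^2+v)^k-\mu^{2k}\le C\delta .
\end{equation*}
As $(\mu^2+v)^k-\mu^{2k}\ge kv$, this gives~\eqref{eq:var} and $|k\ln\mu+\ln(1-u)|\le C\sqrt\delta$. Then $0\le\mu-1-\ln\mu\le C/k^2$, and~\eqref{eq:mgf} follows.
\end{proof}

In particular, since $\E A>0$, the nonnegative function $\psi(a)=e^{a/4}-1-a/4$ satisfies
\begin{equation}
\E\psi(A)\le C/k\qquad\text{if }\delta\le1.\label{eq:psi}
\end{equation}

A small gap suggests that $\Phi_y(s)=s^\theta F_y(s)$ is mostly close to a $k$th root of unity. That root may change along a vertical line, so we estimate the derivative.

\begin{lemma}\label{lem:root}
Let $\omega(s)=\min\{1,\,1/k+\delta|s|^4\}$. On the line $\sigma=3/4$,
\begin{equation*}
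\int\frac{\|\Phi_Y'(s)\|^2}{|s|^4\,\omega(s)}\,d\tau\le C\delta .
\end{equation*}
\end{lemma}
\begin{proof}
Put $V(z)=\prod_j\Phi_{Y_j}(z)-1=z^2\widehat\Delta(z)$. Let $B(s)^2$ be the area mean of $\|V(z)\|^2$ over the disc $|z-s|\le1/4$. On this disc $|z|\le\frac43|s|$, so~\eqref{eq:L2} gives $\int B^2|s|^{-4}d\tau\le C\delta$. It suffices to prove $\|\Phi_Y'(s)\|^2\le C\omega B^2$.

For a holomorphic $f$, the Taylor expansion at $s$ shows that the mean of $|f|^2$ over the disc is at least $|f(s)|^2+|f'(s)|^2/32$. Thus $\|V(s)\|\le B$ and $\|V'(s)\|^2\le32B^2$. Moreover, $\|\Phi_Y(z)\|^k=\|1+V(z)\|$ by independence.

Suppose first that $\|V(s)\|\le1/2$. Then $\|\Phi_Y(s)\|^{2k-2}\ge1/4$, and at the point $s$,
\begin{align*}
\|V'\|^2={}&k\|\Phi_Y'\|^2\|\Phi_Y\|^{2k-2}\\
&+k(k-1)\bigl|\E[\Phi_Y'\overline{\Phi_Y}]\bigr|^2\|\Phi_Y\|^{2k-4}.
\end{align*}
Hence $\|\Phi_Y'(s)\|^2\le128B^2/k\le128\,\omega B^2$.

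Suppose now that $\|V(s)\|>1/2$. Then $B>1/2$. Since $\|\Phi_Y(z)\|\le1+\|V(z)\|$, the mean of $\|\Phi_Y\|^2$ over the disc is at most $(1+B)^2\le9B^2$. Therefore $\|\Phi_Y'(s)\|^2\le288B^2$. In this case~\eqref{eq:point} gives $1/4\le C\delta|s|^4$, so $\omega(s)\ge c$.
\end{proof}

\section{The Optimal Order for a Fixed Number of Subkeys}
In this section we find the term missing from~\eqref{eq:rioul}. A zero gap would require the levels of a subkey to have a continuous density, while they form a finite set. We detect the difference with a test function supported between the levels.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $k\ge2$ independent copies of any pair $(X,Y)$,
\begin{equation*}
G\ge\frac1e2^H+\frac12+\frac c{k^2}\,2^{\kappa_kH}.
\end{equation*}
\end{theorem}
\begin{proof}
The claim is $\delta\ge ck^{-2}N^{-4+2\theta}$, so we may assume $\delta\le1$. Put $T=1+N/k\le2N$. We prove the stronger statement
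\begin{equation}
k^{-2}\le C\delta\,T^{4-2\theta}\min\{1,\,1/k+\delta T^4\}.\label{eq:key}
\end{equation}

By~\eqref{eq:psi}, there is an absolute $b\ge1$ with $\Prob[|A|>b]\le1/k\le1/2$. Let
\begin{equation*}
M_y(a)=\frac{\#\{x:a_{x,y}\le a\}}R=\E[e^A1_{A\le a}\,|\,Y=y].
\end{equation*}
Then $M_y(b)\le e^b$ and $\E M_Y(b)\ge e^{-b}/2$. So $M_Y(b)\ge e^{-b}/4$ with probability at least $2\eta$, where $\eta=e^{-2b}/8$. The expected number of levels in $(b,b+1)$ is
\begin{equation*}
R\,\E[e^A1_{b<A<b+1}]\le e^{b+1}T .
\end{equation*}
Put $m=2\lceil e^{b+1}T/\eta\rceil$. Call $y$ \emph{good} if $M_y(b)\ge e^{-b}/4$ and at most $m/2$ of its levels lie in $(b,b+1)$. By Markov's inequality, $Y$ is good with probability at least $\eta$.

Fix a good $y$ and cut $(b,b+1)$ into $m$ equal open cells. At least half of them contain no level. Let $\chi\ge0$ be a fixed smooth function of integral $1$ with compact support in $(0,1)$. Let $\varphi(a)$ be the sum of $\chi(m(a-a'))$ over the left endpoints $a'$ of the empty cells. Then
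\begin{equation*}
\int\varphi\ge\frac12,\qquad\int\varphi^2\le C,\qquad\int|\varphi^{(4)}|^2\le CT^8.
\end{equation*}
Put $\tilde\varphi(\tau)=\int\varphi(a)e^{\ii\tau a}da$ and $s=3/4+\ii\tau$. Plancherel's theorem and H\"older's inequality give
\begin{equation}
\int|\tilde\varphi(\tau)|^2|s|^q\,d\tau\le CT^q\qquad(0\le q\le8).\label{eq:sob}
\end{equation}

We have $s^{-\theta}\Phi_y'=F_y'+\theta F_y/s$. By Fourier inversion, $\int\tilde\varphi F_y'\,d\tau$ is a linear combination of the values $\varphi(a_{x,y})$, which all vanish. Also $F_y(s)/s=\int M_y(a)e^{-sa}da$. Hence
\begin{equation*}
\frac1{2\pi}\int\tilde\varphi\,s^{-\theta}\Phi_y'\,d\tau=\theta\int\varphi(a)M_y(a)e^{-3a/4}da\ge c\theta .
\end{equation*}
The Cauchy--Schwarz inequality yields
\begin{equation*}
c\theta^2\le\int\frac{|\Phi_y'|^2}{|s|^4\omega}\,d\tau\cdot\int|\tilde\varphi|^2|s|^{4-2\theta}\omega\,d\tau .
\end{equation*}
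By~\eqref{eq:sob}, the last factor is at most $CT^{4-2\theta}\min\{1,1/k+\delta T^4\}$. Integrating over good $y$ and applying Lemma~\ref{lem:root} proves~\eqref{eq:key}.
\end{proof}

We next construct subkeys with a small gap. They discretize the density proportional to $e^{-x^k}$ on $x>0$. Its $k$-fold product has an exponential decreasing rearrangement, because the volume of $\{x_1^k+\dots+x_k^k\le t\}$ in the positive orthant is linear in $t$.

Let $L\ge2$ be even and $R_0=L\,\Gamma(1+\theta)\in[L/2,L]$. Let $U=(U_1,U_2,\dots)$ be independent and uniform on $(0,1)$. As in~\cite{yz,yg}, take the paired points $2j-1\pm U_j$. Give a point $x$ the weight $R_0^{-1}e^{-(x/L)^k}$, and put
\begin{gather*}
f(x)=e^{-s(x/L)^k},\qquad \mathsf F_U(s)=\frac1{R_0}\sum_{j\ge1}\xi_j,\\
\xi_j=f(2j-1-U_j)+f(2j-1+U_j).
\end{gather*}
The $\xi_j$ are independent, and $\E\mathsf F_U(s)=R_0^{-1}\int_0^\infty f=s^{-\theta}$ for $\sigma>0$.

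In all estimates for this construction we take $\sigma=1/2$. With $\ell=L/k$, the substitution $a=(x/L)^k$ gives
\begin{equation}\label{eq:f}
\begin{gathered}
\int_0^\infty|f'|=2|s|,\qquad\int_0^\infty|f'|^2\le\frac{|s|^2}{\ell},\\
\int_0^\infty|f''|^2\le\frac{C|s|^4}{\ell^3},\\
\int_0^\infty|f-1_{[0,L]}|^2\le C\ell\ln(2+|s|).
\end{gathered}
\end{equation}
Indeed, the second integral equals $\Gamma(2-\theta)|s|^2/\ell$. The third is at most $\ell^{-3}\int_0^\infty(|s|+|s|^2a)^2a^{1-3\theta}e^{-a}da$, where $1-3\theta\ge-1/2$. The fourth is at most $\ell+\ell\int_0^1\min(4,|s|^2a^2)\,da/a$.

Each unit interval contains one point, so for every $U$,
\begin{equation}
|\mathsf F_U(s)-s^{-\theta}|\le\frac{2|s|}{R_0},\quad|\mathsf F_U(s)|\le\mathsf F_U(\tfrac12)\le2^\theta+\frac1{R_0}.\label{eq:crude}
\end{equation}
Since each pair is symmetric about $2j-1$, we also have
\begin{equation}
|\xi_j-2f(2j-1)|\le\min\biggl\{\int_{2j-2}^{2j}|f'|,\ \int_{2j-2}^{2j}|f''|\biggr\}.\label{eq:pair}
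\end{equation}

We may either fix $U$ or reveal it as side information. With independent copies $U^1,\dots,U^k$ of $U$, the corresponding errors are
\begin{align*}
I(U)&=\int\Bigl|\mathsf F_U(s)^k-\frac1s\Bigr|^2\frac{d\tau}{|s|^2},\\
\bar I&=\int\Bigl\|\prod_{j=1}^k\mathsf F_{U^j}(s)-\frac1s\Bigr\|^2\frac{d\tau}{|s|^2}.
\end{align*}

\begin{lemma}\label{lem:transfer}
Let $0<\varepsilon\le1/2$. If $I(U)<\varepsilon$ for some $U$, there is a pair with $Y$ constant, $L/2\le N\le3L$ and $\delta\le\varepsilon$. If $\bar I<\varepsilon$, there is a pair with $X$ uniform satisfying the same bounds.
\end{lemma}
\begin{proof}
Keep only the first $n$ pairs of points. By~\eqref{eq:crude} and dominated convergence, the hypothesis still holds for large $n$. Apply Lemma~\ref{lem:id} to the products of $k$ weights, with $\lambda=R_0^k$. All levels are positive. So Plancherel's theorem gives $\mathcal D<\varepsilon/(4\pi)$ in the first case and $\E\mathcal D<\varepsilon/(4\pi)$ in the second. The bracket in Lemma~\ref{lem:id} is nonnegative, by the case $Z=1$, and so is $Z\ln Z-Z+1$.

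In the first case, let $X$ follow the normalized weights. The bound on $Z\ln Z-Z+1$ forces $Z\ge1/2$.

In the second case, let $Z_U$ be the total weight of one subkey and $z=\E Z_U$. As $z\to1$ when $n\to\infty$, we may assume $z^k\ge1/2$. Let $Y$ have density $Z_U/z$ with respect to the law of $U$, and let $X$ given $Y$ follow the normalized weights. Then $\E\mathcal D$ is at least $z^k$ times the average of the bracket over $Y_1,\dots,Y_k$.

In both cases, with $r=N^k/(eR_0^k)$, we obtain
\begin{equation*}
r\delta+(r-1-\ln r)=\frac{G-\frac12}\lambda+\ln\frac\lambda{2^H}\le\frac\varepsilon{2\pi}<0.08 .
\end{equation*}
Thus $1/2\le r\le2$, which gives both bounds. Finally, in the second case, shift $X$ cyclically by an independent uniform amount and append the shift to $Y$. This makes $X$ uniform and only permutes the posteriors.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\ge2$, there are finite subkey distributions of arbitrarily large entropy for which, without side information,
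\begin{equation*}
G\le\frac1e2^H+\frac12+C_k2^{\kappa_kH}.
\end{equation*}
\end{theorem}
\begin{proof}
By~\eqref{eq:pair} and the monotonicity of $|f|$,
\begin{equation*}
|\xi_j-\E\xi_j|\le\beta_j:=\min\biggl\{2\int_{2j-2}^{2j}|f''|,\ 4|f(2j-2)|\biggr\}.
\end{equation*}
From~\eqref{eq:f} and $\sum_j|f(2j-2)|^2\le1+L$ we get
\begin{equation*}
R_0^{-2}\sum_j\beta_j^2\le C_kg(s),\qquad g(s)=\frac1L\min\Bigl\{1,\frac{|s|}L\Bigr\}^4 .
\end{equation*}
Let $\rho=\mathsf F_U(s)-s^{-\theta}$. Hoeffding's inequality, applied to the real and imaginary parts, gives $\E|\rho|^2\le C_kg$ and $\E|\rho|^{2k}\le C_kg^k$. Since $|\mathsf F_U^k-1/s|\le C_k(|s|^{\theta-1}|\rho|+|\rho|^k)$,
\begin{align*}
\E I(U)&\le C_k\int\bigl(|s|^{-4+2\theta}g+|s|^{-2}g^k\bigr)d\tau\\
&\le C_k\bigl(L^{-4+2\theta}+L^{-k-1}\bigr)\le C_kL^{-4+2\theta}.
\end{align*}
Here we split the integral at $|s|=L$ and used $k+1\ge4-2/k$. For large $L$, Lemma~\ref{lem:transfer} provides a distribution with $L/2\le N\le3L$ and $\delta\le C_kN^{-4+2\theta}$. Multiplying by $N^k/e$ gives the claim.
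\end{proof}

Thus the constants $2$ and $1/e$ in~\eqref{eq:rioul} remain asymptotically optimal for every fixed $k$. As $\kappa_2=-1/2$ and $\kappa_3=-1/9$, so does $1/2$ for two or three subkeys. For $k\ge4$ we have $\kappa_k\ge1/8$, and $1/2$ can be replaced by any constant once $H$ is large enough.

\section{Refinement for Long Keys}
In this section the number of subkeys may grow. Once it reaches $N$, the relative gap is at least of order $1/N$, however long the key is.

\begin{theorem}\label{thm:long}
For $k\ge2$ independent copies of any pair $(X,Y)$,
\begin{equation*}
G\ge\frac1e\Bigl(1+c\min\Bigl\{\frac{k^3}{N^4},\frac1N\Bigr\}\Bigr)2^H+\frac12 .
\end{equation*}
Conversely, for every even $L\ge L_0$ and every $k\ge\log_2L$, there is a pair with $X$ uniform and $L/2\le N\le3L$ for which the reverse inequality holds with $C$ in place of $c$. The constants $c$, $C$ and $L_0$ are absolute.
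\end{theorem}
\begin{proof}
For the lower bound we may assume $\delta\le\delta_0$, where $\delta_0\le1$ is a small absolute constant. With $w=k\delta T^4$, inequality~\eqref{eq:key} gives $1\le Cw(1+w)$. Hence $\delta\ge c/(kT^4)$. This settles the range $k\le KN$ for any absolute constant $K$.

Now let $k>KN$, with $K$ large, and put $W=e^{A/16}-1$. For $j=2,4,6$, the power $W^j$ is a linear combination of the variables $e^{uA}-1$ with $\frac1{16}\le u\le\frac38$. Since $-\ln(1-u)=\int_0^\infty(e^{ua}-1)e^{-a}\,da/a$, estimate~\eqref{eq:mgf} gives
\begin{equation*}
\Bigl|k\E W^j-\int_0^\infty(e^{a/16}-1)^je^{-a}\frac{da}a\Bigr|\le C\Bigl(\sqrt{\delta_0}+\frac1K\Bigr).
\end{equation*}
For suitable $\delta_0$ and $K$, it follows that $c\le k\E W^j\le C$. For every $t>0$, distinguishing $|W|\ge t$ from $|W|<t$ shows that
\begin{equation*}
W^4\le t^{-2}W^6+(1+t)^{16}W^4e^{-A}.
\end{equation*}
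A large absolute $t$ now gives $\E[W^4e^{-A}]\ge c/k$.

Consider
\begin{equation*}
J=\E[W^2\,|\,Y]=F_Y(\tfrac78)-2F_Y(\tfrac{15}{16})+1 .
\end{equation*}
Keeping only the term $x=X$ in this conditional expectation gives $J\ge W^2e^{-A}/R$. Therefore
\begin{equation*}
\E J^2=\E[W^2J]\ge\frac{\E[W^4e^{-A}]}R\ge\frac c{kN}.
\end{equation*}
On the other hand, \eqref{eq:var} gives
\begin{equation*}
\E J^2=\Var J+(\E W^2)^2\le\frac{C\delta}k+\frac C{k^2}.
\end{equation*}
So $\delta\ge c/N-C/k$. Increasing $K$ if necessary completes the proof of the lower bound.

For the converse, let $v=\|\mathsf F_U(s)-s^{-\theta}\|^2=R_0^{-2}\sum_j\|\xi_j-\E\xi_j\|^2$. Each term can only increase when $\E\xi_j$ is replaced by another constant. We use the constant $2f(2j-1)$ together with~\eqref{eq:pair}, or the constant $2\cdot1_{2j\le L}$ together with the fact that $L$ is even. By~\eqref{eq:f},
\begin{equation*}
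v\le\frac C{L^2}\min\Bigl\{\frac{|s|^4}{\ell^3},\ \frac{|s|^2}\ell,\ \ell\ln(2+|s|)\Bigr\}.
\end{equation*}
In particular $kv\le CL^{-1}\ln(2+|s|)$. By independence, $\bar I=\int P(s)|s|^{-2}d\tau$, where
\begin{equation*}
P(s)=(|s|^{-2\theta}+v)^k-|s|^{-2}.
\end{equation*}
Since $|s|^{-2\theta}\le4^\theta$, for $L\ge L_0$ we have
\begin{equation*}
P(s)\le4kv\,e^{kv}\le CL^{-1}|s|^{1/4}.
\end{equation*}
Thus $\bar I\le C/L$, and the range $|s|>L^4$ contributes at most $CL^{-4}$. In the range $|s|\le L^4$ we have $kv\le C$, and $|s|^{2\theta}\le2^8$ because $k\ge\log_2L$. There $P(s)\le Ckv|s|^{-2}$, so this range contributes at most
\begin{equation*}
\frac{Ck}{L^2}\int\min\Bigl\{\frac1{\ell^3},\frac1{\ell\tau^2}\Bigr\}d\tau=\frac{4Ck^3}{L^4}.
\end{equation*}
Hence $\bar I\le C\min\{k^3/L^4,1/L\}$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

Side information is essential in this converse. Without it, the relative gap of a long key stays bounded away from zero, and we can find its smallest limit exactly. Let $Q$ be the standard Gaussian tail function and
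\begin{equation*}
\gamma=\min_{\alpha\ge0}e^{\alpha^2}Q(\alpha)=0.3930\ldots
\end{equation*}
The minimum is reached near $\alpha=0.612$. For comparison, $1/e=0.3678\ldots$ Normal approximations of guessing entropy were used for numerical estimates by Andersson~\cite{andersson}. In our setting, closeness to Massey's bound forces a normal limit.

\begin{theorem}\label{thm:gauss}
Consider keys made of $k$ independent, identically distributed subkeys, without side information.
\begin{enumerate}
\item[(a)] Along any sequence of such keys with $k/N\to\infty$,
\begin{equation*}
\liminf\,(G-\tfrac12)2^{-H}\ge\gamma .
\end{equation*}
For every fixed subkey alphabet size $n\ge2$, some such sequence has limit $\gamma$.
\item[(b)] If $k\ge2$ and an even $L$ vary so that $k/L\to0$, there are such keys with $L/2\le N\le3L$ and $(G-\frac12)2^{-H}\to1/e$.
\end{enumerate}
\end{theorem}
\begin{proof}
The ratio in question is $(1+\delta)/e$. Let $S$ be the sum of $k$ independent copies of $A$, and let $S'$ be an independent copy of $S$. Identity~\eqref{eq:min} reads
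\begin{equation}
1+\delta=\tfrac12\,\E\min(e^S,e^{S'}).\label{eq:two}
\end{equation}
If $S$ and $S'$ are replaced by independent normal variables of mean $1$ and variance $2\alpha^2$, the right-hand side becomes $e^{1+\alpha^2}Q(\alpha)$. For $\alpha>0$ this follows by exponential tilting in $\E[e^S1_{S<S'}]$, and for $\alpha=0$ it is immediate.

For (a), pass to a subsequence realizing the lower limit. As $2/e>\gamma$, we may assume $\delta\le1$. A level $a$ has probability at least $e^{-a}/R$, so~\eqref{eq:psi} gives
\begin{equation*}
e^{-a}\psi(a)\le CN/k\to0 .
\end{equation*}
The left-hand side is continuous, positive for $a\ne0$, and tends to infinity as $a\to-\infty$. Hence all levels lie in $[-\varepsilon,\varepsilon]\cup[1/\varepsilon,\infty)$ for some $\varepsilon\to0$.

Put $\tilde A=A1_{|A|\le\varepsilon}$. Since $\psi(a)/a\to\infty$ as $a\to\infty$, estimate~\eqref{eq:psi} gives $k\E|A-\tilde A|\to0$, and so $k\E\tilde A\to1$. It also gives $k\E\tilde A^2\le C$. Along a further subsequence, $k\Var\tilde A\to2\alpha^2$ for some $\alpha\ge0$. By Lindeberg's theorem, $S$ converges in law to a possibly degenerate normal variable of mean $1$ and variance $2\alpha^2$. Fatou's lemma in~\eqref{eq:two} yields $\liminf(1+\delta)\ge e^{1+\alpha^2}Q(\alpha)\ge e\gamma$.

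To attain $\gamma$, take the minimizing $\alpha$ and reals $z_1,\dots,z_n$ with sum $0$ and sum of squares $n$. For large $k$, let $p_j=(1+\alpha z_j\sqrt{2/k})/n$. Then $A-\theta$ is centered and $O(k^{-1/2})$, and $k\Var A\to2\alpha^2$. So $S$ has the same normal limit, and $\E e^{2S}$ is bounded by Hoeffding's lemma. We may therefore pass to the limit in~\eqref{eq:two}.

For (b), fix any $U$. When $k\le L$, estimate~\eqref{eq:crude} gives $|\mathsf F_U^k-1/s|\le C\min\{1,k|s|/L\}$. Hence $I(U)\le Ck/L$, and Lemma~\ref{lem:transfer} gives $\delta\to0$.
\end{proof}

\section{Application to Side-Channel Analysis}
Theorems~\ref{thm:lower} and~\ref{thm:long} apply when uniform independent subkeys leak independently through the same channel, with any known plaintext counted as part of the leakage. The posteriors of the subkeys may all differ. As with~\eqref{eq:rioul}, the evaluator needs only $k$ and the conditional entropy of one subkey. We have not optimized the absolute constants, and our examples for fixed $k$ use growing alphabets. The following comparisons therefore concern orders of growth, rather than numerical gains on a particular device.

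\subsection{Two subkeys}
The best term that can be added to~\eqref{eq:rioul} has order $2^{-H/2}$. At large entropy, a bound depending only on $H$ gains a vanishing fraction of a guess from the structure of the key.

\subsection{Sixteen subkeys}
With as many subkeys as in AES-128, the best term has order $2^{97H/128}$. It is unbounded, and it does not involve the smallest posterior probability, which was found in~\cite{tcrp} to be negligible once subkeys are combined.

\subsection{Very large keys}
Keys of $1024$ bytes and more are considered in~\cite{ches}. For $k\ge n$ subkeys with $n$ values each, Theorem~\ref{thm:long} gives the multiplicative constant $(1+c/n)/e$ at every entropy. By comparison, the optimal bound~\cite{br} for an unstructured secret with $n^k$ values is attained by truncated geometric distributions. Its multiplicative constant tends to $1/e$ when both $H$ and $k\log_2n-H$ grow. Theorem~\ref{thm:gauss} also applies whenever all posteriors of a subkey are permutations of one another, as for independent noise added modulo $n$ to a uniform subkey.

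\section{Conclusion}
For a fixed number $k$ of independent, identically distributed subkeys, the smallest gap in~\eqref{eq:rioul} has order $2^{(1-4/k+2/k^2)H}$, with or without side information. The additive constant $1/2$ thus ceases to be optimal at four subkeys. Without side information, the optimal multiplicative constant moves from $1/e$ to $0.3930\ldots$ as $k/N$ goes from $0$ to $\infty$.

Two questions remain open: the best coefficient of $2^{\kappa_kH}$ for each $k\ge2$, and the optimal multiplicative constant without side information when $k/N$ has a finite positive limit.

\end{document}
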